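\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\eproof}{$\Box$}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Rts}{\mathcal{R}^{\mathrm{ts}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Worst-case coding in acyclic networks with side information in the framework of Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The admissible rates of the fork network are determined by the complexities of the sources. For general networks this is false, and one can only ask which rates these complexities \emph{guarantee}. We answer this question with precision $o(n)$ for every finite acyclic network and any number of sources, when the given data are the complexities of the sources conditional on the side information of each node. The answer is stated in terms of almost entropic functions. For i.i.d.\ sources, with advice of vanishing rate, the asymptotic worst-case answer differs from it exactly by time sharing. If there is one receiver and no other node has side information, we obtain an explicit union of polyhedra, with logarithmic precision.
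\end{abstract}

\section{Introduction: beyond the fork network}

In the fork network, $k$ senders separately encode $k$ correlated sources, and one receiver must recover all of them. For i.i.d.\ sources the admissible rates were found by Slepian and Wolf \cite{SW73,Wo74}. Romashchenko, building on a theorem of Muchnik \cite{Mu02}, showed that the same answer is valid for individual strings. Informally, his result reads as follows.

\begin{theorem}[\cite{Ro16}]\label{th-fork}
Let the senders hold strings $a_1,\ldots,a_k$, and let the receiver hold a string $b$. Up to logarithmic terms and logarithmic advice, messages of lengths $r_1,\ldots,r_k$ suffice if and only if
$$\sum_{j\in W}r_j\ge K\big((a_j)_{j\in W}\,\big|\,(a_j)_{j\notin W},b\big)\quad\mbox{for all } W\subset\{1,\ldots,k\}.$$
\end{theorem}

Zimand \cite{Zi17} and Bauwens and Zimand \cite{BZ19} later replaced the advice by randomness and made the encoders polynomial-time. Shen \cite{Sh06} posed the transmission problem for an arbitrary graph and treated several other networks, including multicast from one source.

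Theorem~\ref{th-fork} says that a few numbers tell us everything about the sources. This is a special feature of the fork. In other networks, strings with the same complexities may need different rates \cite{CMRSV,Ve21}. Shannon's theory has its own difficulties. Suppose that the receiver of a fork wants only some of the sources, so that the other senders are merely \emph{helpers}. One helper is well understood \cite{Wy75,AK75}, but for two helpers no general solution is known, and algebraic structure in the sources matters \cite{KM79,EK11}. The two theories can also disagree on statements that assert the existence of an auxiliary string \cite{MV06}.

One question still makes sense for every network: \emph{which rates suffice for all strings with given complexities?} We take as given the complexities of the sources conditional on what each node knows, as in Theorem~\ref{th-fork}. We prove that one scheme is then optimal in the worst case, up to $o(n)$. Every node recovers some of the sources completely, and the nodes apply to fingerprints of these sources a network code designed for \emph{independent} messages (Theorem~\ref{th-main}). The hard instances use side information, but they do not depend on the edges or on the demands.

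The same method gives three further results.
\begin{itemize}
\item For i.i.d.\ sources over growing alphabets, with advice of vanishing rate, the worst-case region is obtained by adding time sharing to this scheme (Theorem~\ref{th-shannon}). In \cite{Ro16} time sharing was the obstacle to translating the classical proof. We find that, in the worst case, it is the only difference between the two theories.
\item If only the sinks have demands and the other nodes obey a computable time bound, then the hard instances need no side information (Theorem~\ref{th-time}).
\item If one receiver is the only node with a demand or side information, then the answer is an explicit union of polyhedra, with logarithmic precision (Theorem~\ref{th-one}). This covers any number of helpers and relays.
\end{itemize}

The closest earlier results known to us are the following. For two strings and one particular network, that of common information, a worst pair was constructed by Muchnik's method in \cite{CMRSV}; see also \cite{Ra11}. A union over the sets of decoded messages appears in the work of Bandemer, El Gamal and Kim \cite{BEK}, and we borrow their idea of a maximal decodable set. Their converse concerns a fixed ensemble of random codes, whereas ours must hold for all codes. Codes for independent sources are described by entropy functions in \cite{Ye08}. Inequalities like (iii) below, which compare a source with a code separately at each receiver, occur in \cite{Tu06}.

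\section{General networks}

\emph{Notation:} We write $[k]=\{1,\ldots,k\}$ and $a_U=(a_j)_{j\in U}$. Inclusions need not be strict. We let $I(x:y|z)=K(x|z)-K(x|y,z)$, and we freely use the Kolmogorov--Levin chain rule. For a function $g$ on the subsets of a finite set, we write $g(T|T')=g(T\cup T')-g(T')$ and $I_g(T:T'|T'')=g(T|T'')-g(T|T'\cup T'')$.

\smallskip
Such a function is \emph{almost entropic} if it is a limit of functions $T\mapsto H(\xi_T)$, where $\xi$ is a tuple of random variables with finite ranges. These functions form a closed convex cone \cite{Ye08}. We need two known facts about them.
\begin{itemize}
\item[(F1)] If $K(z_T|w)/n\to g(T)$ for all $T$, for strings of length polynomial in $n$, then $g$ is almost entropic. Indeed, every linear inequality for entropies holds for complexities up to a logarithmic term, also with a common condition \cite{HRSV}.
\item[(F2)] Call a finite set $S$ of tuples \emph{uniform} if, for each set $T$ of coordinates, all points of the projection $\pi_TS$ have equally many preimages in $S$. For every almost entropic $g$ and $\varepsilon>0$ there are $s>0$ and a uniform $S$ with $|\log|\pi_TS|-s\,g(T)|\le\varepsilon s$ for all $T$ \cite{CY02}. Passing to Cartesian powers, we can make $s$ arbitrarily large.
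\end{itemize}

\begin{definition}
A \emph{network} with $k$ sources is a finite acyclic directed graph with nodes of two kinds. A \emph{plain} node $v$ has a set of inputs $A_v\subset[k]$. An \emph{informed} node $v$ has a set of demands $D_v\subset[k]$. These sets may be empty. An \emph{instance} consists of sources $a_1,\ldots,a_k$ and a string $b_v$ for each node. For a plain node $b_v=a_{A_v}$. For an informed node $b_v$ is arbitrary; it is called the \emph{side information}.
\end{definition}

Each node $v$, of either kind, sends one message $m_v$ to all its successors. (A private channel is modelled by an extra plain node.) Let $\inn(v)$ be the set of immediate predecessors of $v$, and let $\mu_v=m_{\inn(v)}$. For rates $r_v$ and precision $\Delta$ we study the following property:
$$
\begin{array}{l}
\mbox{\it there exist strings }m_v\mbox{ \it such that}\\
\quad(1)\ |m_v|\le r_v+\Delta\mbox{ \it for all }v,\\
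\quad(2)\ K(m_v|b_v,\mu_v)\le\Delta\mbox{ \it for all }v,\\
\quad(3)\ K(a_{D_v}|b_v,\mu_v)\le\Delta\mbox{ \it for all informed }v.
\end{array}\eqno(*)
$$

A \emph{profile} $h$ assigns to each informed node an almost entropic function $h_v$ on the subsets of $[k]$. By (F1), no other function is a limit of normalized complexities.

\begin{definition}
Consider a sequence of instances indexed by $n$, with lengths polynomial in $n$. A tuple $\rho=(\rho_v)$ of nonnegative reals is \emph{admissible} for it if $(*)$ holds with $r_v=n\rho_v$ and $\Delta=o(n)$. The sequence \emph{obeys} $h$ if
$$K(a_U|a_V,b_v)\le n\,h_v(U|V)+o(n)$$
for all informed $v$ and all $V\subset U\subset[k]$.
\end{definition}

\begin{definition}
The region $\Reg(h)$ consists of all $\rho$ with the following property. There are sets $U_v\subset[k]$, with $U_v=A_v$ for plain nodes and $U_v\supset D_v$ for informed nodes, and an almost entropic function $g$ on formal variables $x_1,\ldots,x_k$ and $y_v$ \textup(one for each node\textup), such that
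\begin{itemize}
\item[\textup{(i)}] $g(x_{[k]})=\sum_j g(x_j)$;
\item[\textup{(ii)}] $g(y_v)\le\rho_v$ and $g(y_v|x_{U_v},y_{\inn(v)})=0$ for all $v$;
\item[\textup{(iii)}] $h_v(U_v|V)\le I_g(x_{U_v}:y_{\inn(v)}|x_V)$ for all informed $v$ and all $V\subset U_v$.
\end{itemize}
\end{definition}

Here $U_v$ is the set of sources that $v$ recovers. Conditions (i) and (ii) describe a code for independent messages $x_j$. The correlation of the real sources enters only through the left-hand side of (iii).

\begin{theorem}[main result]\label{th-main}
Fix a network and a profile $h$.

\noindent\textup{[The necessary condition]:} There is a sequence of instances, with $K(a_U|b_v)=n\,h_v(U)+o(n)$ for all informed $v$ and all $U$, for which every admissible $\rho$ belongs to $\Reg(h)$. This sequence does not depend on the edges or on the demands.

\noindent\textup{[The sufficient condition]:} Every $\rho\in\Reg(h)$ is admissible for every sequence that obeys $h$. For plain nodes, the programs in \textup{(2)} can be chosen to run in polynomial time.
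\end{theorem}

We now turn to Shannon's framework. Let $(\xi_j,\beta_v)$ be jointly distributed random variables with finite ranges, with $\beta_v=\xi_{A_v}$ for plain nodes. Taking $\ell$ independent copies gives a random instance. We call $\rho$ \emph{admissible for the distribution} if $(*)$ holds with rates $\ell\rho_v$ and precision $o(\ell)$, with probability tending to~$1$. This is block coding with $o(\ell)$ bits of advice. It includes ordinary block coding, since a good block code, if there is one, can be found by exhaustive search from $O(\log\ell)$ bits.

Time sharing cuts every source into $p$ slices of relative lengths $\lambda_1,\ldots,\lambda_p$, with $\lambda_i\ge0$ and $\sum\lambda_i=1$. We get a network with sources indexed by $[k]\times[p]$, inputs $A_v\times[p]$, demands $D_v\times[p]$, and profile
$$h^\lambda_v(Z)=\sum_i\lambda_i\,h_v(Z_i),\qquad\mbox{where } Z_i=\{j:(j,i)\in Z\}.$$
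Let $\Rts(h)$ be the union of the regions $\Reg(h^\lambda)$ over all $p$ and $\lambda$.

\begin{theorem}\label{th-shannon}
Fix a network and a profile $h$.

\noindent\textup{[The necessary condition]:} There is a sequence of distributions, with $H(\xi_U|\beta_v)=n\,h_v(U)+o(n)$ for all informed $v$ and all $U$, with the following property. If $\rho\notin\Rts(h)$, then $n\rho$ is not admissible for the $n$-th distribution when $n$ is large.

\noindent\textup{[The sufficient condition]:} Every $\rho\in\Rts(h)$ is admissible \textup(with advice, as defined above\textup) for every distribution such that $H(\xi_U|\xi_V,\beta_v)\le h_v(U|V)$ for all informed $v$ and all $V\subset U$.
\end{theorem}

\begin{example}\label{ex-fork}
\upshape
Consider the fork with helpers: $k$ plain senders hold one source each, and the receiver has profile $h$ and demand $D$. Put $f_U(W)=h(U)-h(U\setminus W)$, and let $P(f)$ be the set of all $\rho$ with $\sum_{j\in W}\rho_j\ge f(W)$ for all $W\subset[k]$. Then
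$$\Reg(h)=\bigcup_{U\supset D}P(f_U),\qquad \Rts(h)=\mbox{the convex hull of }\Reg(h).$$
Indeed, by (i) and (ii), the right-hand side of (iii) for $V=U\setminus W$ is at most $\sum_{j\in W}\rho_j$. Conversely, we may take $y_j=x_j$ with entropy $\rho_j$. For sliced sources the same bound gives $\rho\in P(\sum\lambda_if_{U_i})$ with all $U_i\supset D$. This polyhedron equals $\sum\lambda_iP(f_{U_i})$, because the functions $f_U$ are monotone and supermodular \cite{Ed70}. Each of its points is reached by coding the slices separately. For this network the classical scheme needs no advice.

For instance, let $k=2$, $D=\{1\}$, $h(\{1\})=h(\{2\})=2$ and $h(\{1,2\})=3$. The points $(2,0)$ and $(1,2)$ lie in $\Reg(h)$, and their midpoint lies only in $\Rts(h)$. The point $(1,1)$ lies in neither region, although it is admissible for two random strings of length $2n$ with a common half.
\end{example}

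A time bound can take the place of the side information in the hard instances.

\begin{theorem}\label{th-time}
Suppose that all informed nodes are sinks and have the same function $h_v=h$. Let $\rho\notin\Reg(h)$, and let $\tau$ be a computable function. Then there is a sequence of instances with empty side information and $K(a_U)=n\,h(U)+o(n)$ for all $U$, for which $\rho$ is not admissible if the programs of the plain nodes must halt in $\tau(n)$ steps.
\end{theorem}

Together with Theorem~\ref{th-main}, this shows that in such networks polynomial-time encoders guarantee exactly $\Reg(h)$, and no computable time bound guarantees more.

Finally, suppose that the only informed node is a sink $t$, with side information $b$ and demand $D$. A \emph{cut} is a set of nodes $\Gamma\ni t$. Let $A(\Gamma)$ be the union of the inputs of its plain nodes, and let $\partial\Gamma$ be the set of nodes outside $\Gamma$ with a successor in $\Gamma$. Consider the condition
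$$
\exists\,U\supset D\ \ \forall\,\Gamma:\quad\sum_{v\in\partial\Gamma}r_v\ge K(a_U|a_{U\cap A(\Gamma)},b)-\Delta.\eqno(**)
$$

\begin{theorem}\label{th-one}
Fix such a network. Let $a_1,\ldots,a_k,b$ have length at most $n$. Consider integer rates $r_v=O(n)$ and $0\le\Delta\le n$.

\noindent\textup{[The necessary condition]:} There is an instance $a_1^*,\ldots,a_k^*,b^*$ of length $O(n^2)$, with $K(a^*_U|b^*)=K(a_U|b)+O(\log n)$ for all $U$, for which $(*)$ implies $(**)$ with $\Delta$ replaced by $O(\Delta+\log n)$.

\noindent\textup{[The sufficient condition]:} For the given strings, $(**)$ implies $(*)$ with precision $O(\Delta+\log n)$.
\end{theorem}

For the fork with $D=[k]$, condition $(**)$ is that of Theorem~\ref{th-fork}. In Shannon's theory, the case $D=[k]$ is known for all graphs; see \cite{Ho06}.

We use two kinds of fingerprints. In both statements $p$ is a constant, and $\kappa$ and the lengths of $z,u_1,\ldots,u_p$ are polynomial in $n$.

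\begin{theorem}[\cite{Mu02}; see {\cite[Theorem~5]{Ro16}}]\label{th-mu}
There is a string $x$ with $|x|\le\kappa$ and $K(x|z)=O(\log n)$ such that $K(x|u_i)\ge\min\{K(z|u_i),\kappa\}-O(\log n)$ for all $i$.
\end{theorem}

\noindent\textbf{Remark 1:} If $K(z|u_i)\le\kappa$, the chain rule gives $K(z|x,u_i)=O(\log n)$.

\smallskip
The second statement is weaker but efficient. It is a standard use of extractors; cf.~\cite{BFL}.

\begin{lemma}\label{l-ext}
There is a string $x$ of length $\kappa$, computable from $z$ in polynomial time with $O(\log n)$ bits of advice, such that $K(x|u_i)\ge\kappa-O(1)$ for every $i$ with $K(z|u_i)>2\kappa+C\log n$. Here $C$ is a suitable constant.
\end{lemma}

\noindent{\bf Proof:} We may assume $0<2\kappa\le|z|$. By \cite{GUV}, there is a polynomial-time extractor for sources of length $|z|$ and min-entropy $2\kappa$, with seed length $O(\log n)$, output length $\kappa$ and error $1/(4p)$. The set $T_i$ of outputs of complexity less than $\kappa-\lceil\log 4p\rceil$ given $u_i$ has density at most $1/(4p)$. Hence fewer than $2^{2\kappa}$ inputs are mapped into $T_i$ by more than a $1/(2p)$ fraction of the seeds. These inputs can be enumerated given $u_i$, so $z$ is not among them if $K(z|u_i)>2\kappa+C\log n$. Some seed therefore works for all such $i$. \eproof

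\section{Proof of Theorem~\ref{th-main}}

We fix a topological order of the nodes. The signs $\lesssim$, $\gtrsim$ and $\approx$ denote relations that hold up to an additive error, which is specified in each part of the proof.

\subsection*{Proof of the necessary condition}

The sources will be independent random strings. The side information of a node will be a list of polynomials that maps them to a tuple with the required complexities. The polynomials have such a high degree that no message can say anything useful about them.

To obtain Theorem~\ref{th-shannon} by the same argument, we let each source consist of $\ell$ elements of the field $\mathbb F$ of size $2^N$. We use two more parameters, $1\le L\le N$ and $0\le d<\ell$, and two error terms,
$$E_0=\ell\log N,\qquad E=\frac{N\ell}{L}+NLd+\frac{\ell^2\log N}{d+1}\ \ge E_0 .$$
For Theorem~\ref{th-main} we take $\ell=1$, $L=N$, $d=0$, so that $E=O(\log N)$. Hidden constants do not depend on $N,\ell,L,d$.

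Let $J=[k]\times[\ell]$. The sources are the rows of an array $a\in\mathbb F^J$. For $Z\subset J$, we denote by $a_Z$ the restriction of $a$ to $Z$, together with $Z$ itself. Both the description of $Z$ and the error in the chain rule cost $O(E_0)$ bits.

For each informed node take an array $c^v\in\mathbb F^J$. Let $b_v$ be a list of monic polynomials $(P_e)_{e\in J}$ of degree $L+1$ such that $P_e(a_e)=c^v_e$ for all $e$. We write this as $b_v(a)=c^v$. The $L$ middle coefficients of each polynomial are free, and they determine its constant term. Call the instance \emph{generic} if, up to $O(E_0)$,
\begin{itemize}
\item the joint complexity of all the $c^v$ equals $\sum_vK(c^v)$;
\item the array $a$ and all the middle coefficients are jointly incompressible given all the $c^v$.
\end{itemize}

\begin{lemma}\label{l-generic}
For a generic instance the following hold up to $O(E_0)$. The strings $b_v$ are mutually independent given $a$. For all $Z\subset J$ and all informed $v$,
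$$K(a_Z)\approx N|Z|,\qquad K(b_v)\approx|b_v|=(L+1)N|J|,\qquad K(a_Z|b_v)\approx K(c^v_Z).$$
\end{lemma}

\noindent{\bf Proof:} The instance carries the same information as $a$, the arrays $c^v$ and the middle coefficients. So its complexity is the sum of the upper bounds $K(a)\lesssim N|J|$ and $K(b_v|a)\lesssim K(c^v)+LN|J|$. Hence these bounds are tight, and the $b_v$ are independent given $a$. In particular, $a$ is incompressible and $K(a,b_v)\approx|b_v|+K(c^v)$.

Given $P_e$, the element $a_e$ determines $c^v_e$, and $c^v_e$ leaves at most $L+1$ possibilities for $a_e$. Therefore
$$K(b_v)\lesssim|b_v|,\qquad K(a_Z|b_v)\lesssim K(c^v_Z),\qquad K(a|a_Z,b_v)\lesssim K(c^v|c^v_Z).$$
The two sides of these three bounds have the same sum, so each bound is tight. \eproof

\smallskip
The next lemma is the key step. Once a node has decoded all it can, its side information does not reduce the information that a short string carries about the other sources. The string may depend on the side information in any way.

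\begin{lemma}\label{l-key}
Take a generic instance and an informed node $v$, and write $b=b_v$, $c=c^v$. For every string $z$ of length $O(N\ell)$ and every $Z_0\subset J$, there is a set $Z\supset Z_0$ such that
$$K(a_Z|b,z,a_{Z_0})=O(E)\qquad\mbox{and}\qquad I(a:z|a_Z)\le I(a:z|b,a_Z)+O(E).$$
\end{lemma}

\noindent{\bf Proof:} Let $\theta=CE_0$, where $C$ is a large constant. Start with $Z=Z_0$. While some set $T\subset J\setminus Z$ of size $d+1$ satisfies $K(a_T|b,z,a_Z)\le\theta$, add $T$ to $Z$. There are at most $k\ell/(d+1)$ steps, each costing $O(\theta)$ bits. This proves the first claim.

Let $W=J\setminus Z$ and
$$\alpha=K(a_W|z,a_Z),\qquad\beta=K(c_W|c_Z),\qquad\gamma=K(a_W|b,z,a_Z).$$
By Lemma~\ref{l-generic}, the two mutual informations are $N|W|-\alpha$ and $\beta-\gamma$, up to $O(E_0)$. So we must show that
\begin{equation}\label{eq-goal}
\gamma\le\alpha+\beta-N|W|+O(E).\tag{4}
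\end{equation}
Put
$$\mathcal A=\{a'\in\mathbb F^W:K(a'|z,a_Z)\le\alpha\},\qquad \mathcal B=\{c'\in\mathbb F^W:K(c'|c_Z)\le\beta\}.$$
Call two arrays in $\mathbb F^W$ \emph{close} if they agree in more than $d$ positions. For a list $Q=(Q_e)_{e\in W}$ of monic polynomials of degree $L+1$, let $M(Q)$ be the number of sequences $(a^1,\ldots,a^L)\in\mathcal A^L$ in which no two terms are close and $Q(a^i)\in\mathcal B$ for all $i$. We estimate $M(b_W)$ from both sides.

\emph{Upper bound.} Choose $Q$ uniformly at random. Fix a sequence with no two close terms, and fix the desired images in $\mathcal B$. This prescribes at least $L|W|-L^2d$ values at distinct pairs (polynomial, point), with at most $L$ points for each polynomial. Such values are independent and uniform. Hence the expectation of $M(Q)$ is at most $2^{L\sigma}$, where
$$\sigma=\alpha+\beta+2-N|W|+NLd.$$
For an integer $u$, the lists with $M(Q)>2^{L\sigma+u}$ thus form at most a $2^{-u}$ fraction of all lists. They can be enumerated given $z,a_Z,c_Z$ and the numerical parameters. If $b_W$ is among them, then $K(b)\le|b|-u+O(N\ell+\log u)$. For a suitable $u=O(N\ell)$ this contradicts Lemma~\ref{l-generic}. So
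$$M(b_W)\le 2^{L\sigma+O(N\ell)}.$$

\emph{Lower bound.} Let $\mathcal C$ consist of all $a'\in\mathcal A$ such that $b_W(a')\in\mathcal B$ and
$$K(a'|b,z,a_Z,a'_T)\le\gamma-\theta/2\quad\mbox{for all }T\subset W\mbox{ of size }d+1.$$
By the stopping rule and the chain rule, $a_W\in\mathcal C$ if $C$ is large. The set $\mathcal C$ can be enumerated given $b,z,a_Z$ and $O(E_0)$ bits, because $b$ and $a_Z$ determine $c_Z$. Hence $|\mathcal C|\ge2^{\gamma-O(E_0)}$.

Any array is close to at most $2^{|J|}\,2^{\gamma-\theta/2+1}$ elements of $\mathcal C$. For large $C$ this is at most $|\mathcal C|/(2L)$. Choosing the terms of a sequence from $\mathcal C$ one by one, we get
$$M(b_W)\ge(|\mathcal C|/2)^L.$$
The two bounds give $\gamma\le\sigma+O(N\ell/L+E_0)$, which implies (\ref{eq-goal}). \eproof

\begin{lemma}\label{l-code}
Let a generic instance satisfy $(*)$, with $r_v$ and $\Delta$ of order $O(N\ell)$. Then there are a string $w$ and sets $Z_v\subset J$, with $Z_v=A_v\times[\ell]$ for plain nodes and $Z_v\supset D_v\times[\ell]$ for informed nodes, such that up to $O(E+\Delta)$:
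\begin{itemize}
\item[\textup{(a)}] $I(a:w)\approx0$;
\item[\textup{(b)}] $K(m_v|a_{Z_v},\mu_v,w)\approx0$ for all $v$;
\item[\textup{(c)}] $K(c^v_{Z_v}|c^v_{T})\lesssim I(a_{Z_v}:\mu_v|a_T)\lesssim I(a_{Z_v}:\mu_v|a_T,w)$ for all informed $v$ and all $T\subset Z_v$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} Fix an informed node $v$ and drop its index from $b,c,m,\mu$. The tuple $m_{<v}$ of earlier messages is simple given the strings $b_{v'}$ of the earlier nodes. By Lemma~\ref{l-generic},
\begin{equation}\label{eq-markov}
I(b:m_{<v}|a)\approx0.\tag{5}
\end{equation}
In particular $K(\mu|a,b)\approx K(\mu|a)$. So, for every $T\subset J$,
\begin{equation}\label{eq-dp}
I(a:\mu|b,a_T)\lesssim I(a:\mu|a_T).\tag{6}
\end{equation}
Apply Lemma~\ref{l-key} with $z=\langle\mu,m\rangle$ and $Z_0=D_v\times[\ell]$, and let $Z_v=Z$ be the resulting set. By (2) and (3), both $m$ and $a_Z$ are simple given $b,\mu$. Therefore
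$$I(a:\mu,m|a_Z)\lesssim I(a:\mu,m|b,a_Z)\approx I(a:\mu|b,a_Z)\lesssim I(a:\mu|a_Z)\lesssim I(a:\mu,m|a_Z).$$
All terms of this chain are thus equal, up to the error. This has two consequences.

First, $I(a:\mu|b,a_Z)\approx I(a:\mu|a_Z)$. Subtracting this from (\ref{eq-dp}) for $T\subset Z$, we obtain
$$I(a_Z:\mu|b,a_T)\lesssim I(a_Z:\mu|a_T).$$
The left-hand side is $\approx K(a_Z|b,a_T)\approx K(c_Z|c_T)$. This is the first inequality in (c).

Second, $I(a:m|a_Z,\mu)\approx0$. Also, by (2) and (\ref{eq-markov}),
$$I(m:m_{<v}|a,\mu)\lesssim I(b:m_{<v}|a,\mu)\lesssim I(b:m_{<v}|a)\approx0.$$
Together these give
\begin{equation}\label{eq-noise}
K(m_v|a_{Z_v},\mu_v)\approx K(m_v|a,m_{<v}).\tag{7}
\end{equation}
For plain nodes (\ref{eq-noise}) holds too, since both sides are negligible.

Let $w_v$ be a shortest program for $m_v$ given $a_{Z_v},\mu_v$, and let $w$ be the tuple of all $w_v$. Then (b) holds, and all messages are simple given $a,w$. By (\ref{eq-noise}),
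$$K(w)\lesssim\sum_vK(m_v|a,m_{<v})\approx K((m_v)_v|a)\lesssim K(w|a).$$
This is (a). It follows that $K(a_{Z_v}|a_T,w)\approx K(a_{Z_v}|a_T)$, which gives the second inequality in (c). \eproof

\smallskip
It remains to choose the arrays $c^v$. By (F2), for some $N=\Theta(n)$ there are uniform sets $S^v\subset\mathbb F^k$ of complexity $O(\log n)$ with
$$\log|\pi_US^v|=n\,h_v(U)+o(n).$$
Indeed, take the $\lfloor n/s\rfloor$-th power of the set from (F2), and let $\varepsilon$ tend to zero slowly. Let $\Omega$ be the set of all instances with $\ell=1$ such that $b_v(a)\in S^v$ for all informed $v$.

An element of $\Omega^\ell$ is specified by a free choice of $a$, of the middle coefficients, and of the columns of each $c^v$ in $S^v$. So every element of complexity at least $\ell\log|\Omega|-O(1)$ is generic. Since the sets $S^v$ are uniform, such an element also satisfies
\begin{equation}\label{eq-prof}
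K(c^v_Z)=\sum_{i=1}^{\ell}\log|\pi_{Z_i}S^v|+O(E_0),\tag{8}
\end{equation}
where $Z_i$ is the $i$-th column of $Z$.

Now let $\ell=1$, $L=N$, $d=0$, and take such an element for each $n$. By Lemma~\ref{l-generic} and (\ref{eq-prof}), it has the required complexities. Suppose that $\rho$ is admissible, and apply Lemma~\ref{l-code}. Let $x_j$ stand for $a_j$ and $y_v$ for $m_v$. Pass to a subsequence on which the sets $U_v=Z_v$ are constant and the complexities of all subtuples, conditional on $w$ and divided by $n$, converge. By (F1) the limit $g$ is almost entropic. Property (a) gives (i), properties (1) and (b) give (ii), and (c) gives (iii). \eproof

\subsection*{Proof of the sufficient condition}

We cannot cut individual strings into slices with prescribed complexities. Instead we take many short fingerprints of the whole strings, in rounds. As long as a node has not nearly recovered a source, the next fingerprint of this source looks random to it.

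Let $g$ and $U_v$ satisfy (i)--(iii), and fix $0<\varepsilon<1$. In this part, the constants in $O(\varepsilon)$ depend only on the network and on $g$. Other constants may depend on $\varepsilon$. The error in $\lesssim$ is $O(\varepsilon)n+o(n)$.

\smallskip
\emph{The code for one round.} Take $s$ and a uniform set $S$ for $g$ as in (F2), with $s$ large. Let $X_j$ and $Y_v$ be its projections on single coordinates, and identify each $X_j$ with a cyclic group. By (i), the projection of $S$ on $X=\prod_jX_j$ has density at least $2^{-(k+1)\varepsilon s}$. A random choice shows that $O(s)\,2^{(k+1)\varepsilon s}\le2^{O(\varepsilon)s}$ of its translates cover $X$. So every point of $X$ can be shifted by a vector from a fixed short list and then extended to a point of $S$.

Let $R=\lceil1/\varepsilon\rceil$ and $q=\lfloor n/(sR)\rfloor$. Given arbitrary words $x_j\in X_j^q$, we apply this procedure letter by letter and obtain words $y_v\in Y_v^q$. For any two subtuples $T,T'$ of the words $x_j,y_v$,
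\begin{equation}\label{eq-round}
K(T|T')\le\frac nR\big(g(T|T')+O(\varepsilon)\big)+O(\log n).\tag{9}
\end{equation}
Indeed, for each letter it suffices to specify the shift and an index in a section of a projection of $S$. This description is decoded in polynomial time.

\smallskip
\emph{The messages.} Put $\kappa_j=\lfloor q\log|X_j|\rfloor$, and view strings of length $\kappa_j$ as words in $X_j^q$. We run $R$ rounds. Denote by $\mu_v^i=y^i_{\inn(v)}$ the words that $v$ receives in round $i$. In this round, for $j=1,\ldots,k$ in turn, let $x^i_j$ be a fingerprint of $a_j$ of length $\kappa_j$ given by Lemma~\ref{l-ext} for the conditions
$$\langle b_v,a_V,\mu_v^{<i},x^i_{<j}\rangle,\qquad v\mbox{ informed},\ V\subset[k].$$
Then obtain the words $y^i_v$ from $x^i=(x^i_1,\ldots,x^i_k)$ as above. Finally, let $m_v=y_v^1\ldots y_v^R$.

By (ii), $|m_v|\lesssim n\rho_v$. By (ii) and (\ref{eq-round}), $m_v$ is computable from $a_{U_v},\mu_v$ in polynomial time with $O(\varepsilon)n+O(\log n)$ bits of advice. So it remains to prove the following.

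\begin{lemma}
$K(a_{U_v}|b_v,\mu_v)\lesssim0$ for every informed node $v$.
\end{lemma}

\noindent{\bf Proof:} Drop the index $v$, and write $y$ for the formal tuple $y_{\inn(v)}$. Let $\theta=3\sum_j\kappa_j+\sqrt n$, and note that $\theta\lesssim0$. Start with $V=\emptyset$. While some $j\notin V$ satisfies $K(a_j|b,\mu,a_V)\le\theta$, add it to $V$. At the end, $K(a_V|b,\mu)\lesssim0$, and for all $j\notin V$ and all $i$,
$$K(a_j|b,a_V,\mu^{<i},x^i_{<j})\ge2\kappa_j+\sqrt n-O(\log n).$$
So for large $n$ each $x^i_j$ with $j\notin V$ is incompressible under this condition. The words $x^i_V$ are simple given $a_V$. Hence, up to $O(\log n)$,
$$\sum_{j\notin V}\kappa_j\le K(x^i|b,a_V,\mu^{<i})\le K(\mu^i|b,a_V,\mu^{<i})+K(x^i|\mu^i,x^i_V).$$
We sum over the rounds and use (i) and (\ref{eq-round}):
$$K(\mu|b,a_V)\gtrsim n\big(g(x_{[k]}|x_V)-g(x_{[k]}|y,x_V)\big)=n\,g(y|x_V).$$
The equality holds because $g(y|x_{[k]})=0$, by (ii) and acyclicity. On the other hand, (\ref{eq-round}) gives $K(\mu|a_{U\cup V})\lesssim n\,g(y|x_{U\cup V})$. Since the instances obey $h$,
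$$
\begin{array}{rcl}
K(a_U|b,\mu,a_V)&\approx&K(a_U|b,a_V)+K(\mu|b,a_{U\cup V})-K(\mu|b,a_V)\\[2pt]
&\lesssim&n\big(h(U|U\cap V)-I_g(x_U:y|x_V)\big).
\end{array}
$$
By (i), $I_g(x_U:y|x_V)\ge I_g(x_U:y|x_{U\cap V})$. So the last expression is nonpositive by (iii). As $K(a_V|b,\mu)\lesssim0$, the lemma follows. \eproof

\smallskip
To finish, let $\varepsilon$ tend to zero slowly with $n$. We can make the tables for $S$ and for the shifts have size at most $\log n$, and include them in the advice. Then the precision is $o(n)$, and the time remains polynomial. \eproof

\section{Proofs of Theorems~\ref{th-shannon}--\ref{th-one}}

{\bf Proof of Theorem~\ref{th-shannon}:} \emph{Necessity.} The $n$-th distribution is uniform on $\Omega$, with $L=\lceil N^{1/3}\rceil$. For an informed node, $H(\xi,\beta_v)=(L+1)Nk+\log|S^v|$. As in Lemma~\ref{l-generic}, we have, up to $O(\log N)$,
$$H(\beta_v)\le(L+1)Nk,\quad H(\xi_U|\beta_v)\le\log|\pi_US^v|,\quad H(\xi|\xi_U,\beta_v)\le\log\frac{|S^v|}{|\pi_US^v|}.$$
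These bounds must be tight, so $H(\xi_U|\beta_v)=n\,h_v(U)+o(n)$.

Suppose that $n\rho$ is admissible for infinitely many $n$. For each of them choose $\ell$ so large that $(*)$ holds, with rates $\ell n\rho_v$ and $\Delta\le\ell$, for at least half of $\Omega^\ell$. One of these instances has complexity at least $\ell\log|\Omega|-O(1)$. Apply Lemma~\ref{l-code} to it with $d=\lfloor\ell N^{-2/3}\rfloor$. The error is $O(\ell N^{2/3}\log N)=o(n\ell)$.

Let the \emph{type} of $i\in[\ell]$ be the tuple of the $i$-th columns of all the sets $Z_v$. The number $p$ of possible types is a constant. Let $\lambda_t$ be the fraction of indices of type $t$, and let $x_{j,t}$ stand for the tuple of all $a_{j,i}$ with $i$ of type $t$. Each $a_{Z_v}$ is a union of such tuples. Divide all complexities conditional on $w$ by $n\ell$, and pass to a subsequence on which they and the weights $\lambda_t$ converge. By (F1), Lemma~\ref{l-code} and (\ref{eq-prof}), the limit witnesses $\rho\in\Reg(h^\lambda)$.

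\emph{Sufficiency.} Let $\rho\in\Reg(h^\lambda)$. Cut a block of length $\ell$ into segments of lengths $\lambda_i\ell+O(1)$. Code each segment by its conditional type. With probability tending to $1$, this gives $K(a_Z|a_T,b_v)\le\ell\,h_v^\lambda(Z|T)+o(\ell)$ for all informed $v$ and all $T\subset Z\subset[k]\times[p]$. Apply Theorem~\ref{th-main} to the sequence of the worst such realizations. \eproof

\medskip
\noindent{\bf Proof of Theorem~\ref{th-time}:} Take $\ell=1$, $L=N$, $d=0$, one set $S$ for $h$, and one list of polynomials $b$ for all sinks. Let $\Omega=\{(a,b):b(a)\in S\}$. Its size is $|S|$ times the number of lists $b$.

Fix $\varepsilon>0$. A \emph{table} assigns to each informed node $v$ and each possible value of $\mu_v$ at most $2^{\varepsilon n+1}$ candidates for $a_{D_v}$. It \emph{serves} $a$ if the plain nodes have messages that satisfy (1) and (2), with $r_v=n\rho_v$, $\Delta=\varepsilon n$ and time $\tau(n)$, for which every $a_{D_v}$ is among the candidates. Call $b$ \emph{good} if some table serves all but at most $|S|/2$ elements of $b^{-1}(S)$. Given $O(\log n)$ bits of parameters, we can decide whether $b$ is good and find such a table.

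We claim that, for some $\varepsilon>0$ and all large $n$, some $b$ is not good. Otherwise all lists are good along a sequence with $n\to\infty$ and $\varepsilon\to0$. Then, for at least half of the pairs $(a,b)\in\Omega$, the table found from $b$ serves $a$. Take such a pair of complexity at least $\log|\Omega|-O(1)$, and give $b$ to all informed nodes. Property $(*)$ now holds with precision $o(n)$, with empty messages at these nodes. The proof of Lemma~\ref{l-code} used the independence of different $b_v$ only to obtain (\ref{eq-markov}). Here (\ref{eq-markov}) is obvious, since all messages are simple given $a$. As before we get $\rho\in\Reg(h)$, a contradiction.

The first list $b$ that is not good has complexity $O(\log n)$. Consider the table whose candidates are all tuples of complexity at most $\varepsilon n$ given $\mu_v$. It fails to serve more than $|S|/2$ elements of $b^{-1}(S)$. One of them, $a$, has complexity at least $\log|S|-O(1)$. Up to $O(\log n)$ we also have $K(a_U)\le\log|\pi_US|$ and $K(a|a_U)\le\log|S|-\log|\pi_US|$. Hence $K(a_U)=n\,h(U)+o(n)$. For this $a$ and empty side information, $(*)$ fails with precision $\varepsilon n$ and time $\tau(n)$. \eproof

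\medskip
\noindent{\bf Proof of Theorem~\ref{th-one}:} Here the error in $\lesssim$ is $O(\Delta+\log n)$.

\emph{Necessity.} Let $N=n+1$, $\ell=1$, $L=N$, $d=0$, and let $c^t$ consist of the strings $a_j$, encoded as elements of $\mathbb F$. Lemmas~\ref{l-generic}--\ref{l-code} remain valid with $b$ added to the condition of every complexity, and we use them in this form. Take a generic instance, with sources $a^*$, and let $b^*$ consist of $b$ and the list of polynomials. Lemma~\ref{l-generic} gives the required complexities.

If $(*)$ holds, Lemma~\ref{l-code} provides a set $U=Z_t\supset D$. Given a cut $\Gamma$, put $V=U\cap A(\Gamma)$. By (c) and the independence of the $a^*_j$,
$$K(a_U|a_V,b)\lesssim I(a^*_U:\mu_t|a^*_V,b)\lesssim I(a^*_U:\mu_t|a^*_{A(\Gamma)},b)\lesssim K(\mu_t|a^*_{A(\Gamma)}).$$
The last term is $\lesssim\sum_{v\in\partial\Gamma}r_v$, because $\mu_t$ is simple given $a^*_{A(\Gamma)}$ and $m_{\partial\Gamma}$.

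\emph{Sufficiency.} Take $U$ from $(**)$. For each plain node in turn, let $m_v$ be a fingerprint of $z_v=\langle a_{U\cap A_v},\mu_v\rangle$ given by Theorem~\ref{th-mu} with $\kappa=r_v$. As conditions we use $b$ together with any subset of the sources and any subset of the earlier messages. All messages are then simple given $a_U$.

Call a cut $\Gamma$ \emph{known} if $a_{U\cap A(\Gamma)}$ and $m_{\partial\Gamma}$ have complexity $O(\log n)$ given $b,\mu_t$. The cut $\{t\}$ is known. Let $\Gamma$ be known, put $V=U\cap A(\Gamma)$, and list $\partial\Gamma$ in topological order as $v_1,v_2,\ldots$ Write $u_i=\langle b,a_V,m_{v_1},\ldots,m_{v_{i-1}}\rangle$.

\emph{Case 1:} $K(z_{v_i}|u_i)\le r_{v_i}$ for some $i$. By Remark~1, $z_{v_i}$ is simple given $u_i$ and $m_{v_i}$. So the cut $\Gamma\cup\{v_i\}$ is known, and we continue with it.

\emph{Case 2:} There is no such $i$. Then $K(m_{v_i}|u_i)\gtrsim r_{v_i}$ for all $i$, and
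$$K(m_{\partial\Gamma}|b,a_V)\gtrsim\sum_{v\in\partial\Gamma}r_v\gtrsim K(a_U|b,a_V).$$
Since $m_{\partial\Gamma}$ is simple given $a_U$, we get $K(a_U|m_{\partial\Gamma},b,a_V)\lesssim0$. The cut is known, so $K(a_U|b,\mu_t)\lesssim0$.

Case~1 enlarges the cut, so we reach Case~2 after a bounded number of steps. \eproof

\section{Conclusion}

Our description of $\Reg(h)$ involves the cone of almost entropic functions, which is not known explicitly. Some such ingredient is to be expected, since network coding for independent sources is a special case of the problem. We do not know whether the logarithmic precision of Theorem~\ref{th-one} can be reached for all networks.

The necessary conditions use either side information or a time bound, and one cannot drop both. For example, if each two of three strings are independent given the third, then their mutual information can be extracted as a string \cite{Ro03}. A helper with unlimited time can send this string, and so reach rates outside the region of Example~\ref{ex-fork}. It would be interesting to find the rates guaranteed by the unconditional complexities of three or more strings, with no side information and no time bound.

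\begin{thebibliography}{99}

\bibitem{AK75} Ahlswede R., K\"orner J. \emph{Source coding with side information and a converse for degraded broadcast channels.} IEEE Trans. Inf. Theory, 21(6), 1975.

\bibitem{BEK} Bandemer B., El Gamal A., Kim Y.-H. \emph{Optimal achievable rates for interference networks with random codes.} arXiv:1210.4596, 2012.

\bibitem{BZ19} Bauwens B., Zimand M. \emph{Universal almost optimal compression and Slepian--Wolf coding in probabilistic polynomial time.} arXiv:1911.04268, 2019.

\bibitem{BFL} Buhrman H., Fortnow L., Laplante S. \emph{Resource-bounded Kolmogorov complexity revisited.} SIAM J. Comput., 31(3), 2001.

\bibitem{CY02} Chan T.H., Yeung R.W. \emph{On a relation between information inequalities and group theory.} IEEE Trans. Inf. Theory, 48(7), 2002.

\bibitem{CMRSV} Chernov A., Muchnik An., Romashchenko A., Shen A., Vereshchagin N. \emph{Upper semi-lattice of binary strings with the relation ``$x$ is simple conditional to $y$''.} Theoret. Comput. Sci., 271, 2002.

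\bibitem{Ed70} Edmonds J. \emph{Submodular functions, matroids, and certain polyhedra.} In: Combinatorial Structures and Their Applications, 1970.

\bibitem{EK11} El Gamal A., Kim Y.-H. \emph{Network Information Theory.} Cambridge University Press, 2011.

\bibitem{GUV} Guruswami V., Umans C., Vadhan S. \emph{Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes.} J. ACM, 56(4), 2009.

\bibitem{HRSV} Hammer D., Romashchenko A., Shen A., Vereshchagin N. \emph{Inequalities for Shannon entropy and Kolmogorov complexity.} J. Comput. System Sci., 60(2), 2000.

\bibitem{Ho06} Ho T., M\'edard M., Koetter R., Karger D., Effros M., Shi J., Leong B. \emph{A random linear network coding approach to multicast.} IEEE Trans. Inf. Theory, 52(10), 2006.

\bibitem{KM79} K\"orner J., Marton K. \emph{How to encode the modulo-two sum of binary sources.} IEEE Trans. Inf. Theory, 25(2), 1979.

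\bibitem{Mu02} Muchnik An.A. \emph{Conditional complexity and codes.} Theoret. Comput. Sci., 271, 2002.

\bibitem{MV06} Muchnik An., Vereshchagin N. \emph{Shannon entropy vs.\ Kolmogorov complexity.} In: Proc. CSR, 2006.

\bibitem{Ra11} Razenshteyn I. \emph{Common information revisited.} arXiv:1104.3207, 2011.

\bibitem{Ro03} Romashchenko A. \emph{A criterion for extractability of mutual information for a triple of strings.} Problems of Information Transmission, 39(1), 2003.

\bibitem{Ro16} Romashchenko A. \emph{Coding in the fork network in the framework of Kolmogorov complexity.} arXiv:1602.02648, 2016.

\bibitem{Sh06} Shen A. \emph{Multisource algorithmic information theory.} In: Proc. TAMC, 327--338, 2006.

\bibitem{SW73} Slepian D., Wolf J.K. \emph{Noiseless coding of correlated information sources.} IEEE Trans. Inf. Theory, 19, 1973.

\bibitem{Tu06} Tuncel E. \emph{Slepian--Wolf coding over broadcast channels.} IEEE Trans. Inf. Theory, 52(4), 2006.

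\bibitem{Ve21} Vereshchagin N. \emph{Information disclosure in the framework of Kolmogorov complexity.} arXiv:2108.01685, 2021.

\bibitem{Wo74} Wolf J.K. \emph{Data reduction for multiple correlated sources.} In: Proc. Fifth Colloquium on Microwave Communication, Budapest, 1974.

\bibitem{Wy75} Wyner A.D. \emph{On source coding with side information at the decoder.} IEEE Trans. Inf. Theory, 21(3), 1975.

\bibitem{Ye08} Yeung R.W. \emph{Information Theory and Network Coding.} Springer, 2008.

\bibitem{Zi17} Zimand M. \emph{Kolmogorov complexity version of Slepian--Wolf coding.} In: Proc. STOC, 2017. arXiv:1511.03602.

\end{thebibliography}
\end{document}
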